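# Optimal Use of Unlabeled Data in Co-regularization Based Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax target error under the assumption behind EA++ [1]: the target hypothesis is the source hypothesis plus a correction of small norm that is also small on target inputs. We prove generalization bounds in which the labeled target sample pays only for the complexity that remains with infinitely many unlabeled points. The cost of a finite unlabeled sample becomes a separate term. A clipped variant of EA++ attains these bounds for every Lipschitz loss. Lower bounds for the absolute loss match them up to absolute constants, for all target sample sizes, radii, confidence levels and effective-dimension profiles. The separate term is unavoidable for linear outputs and disappears if the output may be clipped. Finally, we show that EA++ can miss the optimal rate by a polynomial factor under every choice of its hyperparameters.

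## 1 Introduction

EA++, due to Daumé III, Kumar and Saha [1], extends EASYADAPT (EA) [2] by asking the source and target hypotheses to agree on unlabeled target data. Its guarantee [1, Theorems 4.3 and 4.5] rests on a Rademacher complexity that decreases with unlabeled data. That analysis leaves open whether the decrease is the best possible, and whether unlabeled data are needed to obtain it.

The complexity of co-regularized kernel classes was computed in [3] and localized in [4] using the theory of [5]. Divergence-based bounds for adaptation appear in [6], and minimax rates for VC classes in [7]. Learning a norm-bounded correction to a source hypothesis was studied in [8], and minimax scaling laws for ridge fine-tuning in [9]. A penalty on unlabeled target inputs is used for covariate shift in [10]. To our knowledge, none of these works determines the labeled–unlabeled trade-off under an agreement constraint.

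We determine this trade-off. As an example, suppose that the inputs span $r$ dimensions, and that the correction has norm at most $\Delta$ and root mean square at most $\rho\le\Delta/\sqrt r$ on the target. With $l_t\ge r$ labeled and $u_t$ unlabeled target points, the optimal excess error of a linear hypothesis at constant confidence is of order

$$\min\Big\{\rho,\ \ \rho\sqrt{\frac r{l_t}}+\frac{\Delta\sqrt r}{l_t+u_t}\Big\}.$$

In place of the last term, the bound of [1] can be of order $\Delta\sqrt{r/(l_tu_t)}$, which is larger by a factor $\sqrt{u_t/l_t}$. For a clipped hypothesis the last term vanishes, even when $u_t=0$.

The closest work in spirit separates linear from nonlinear predictors for the squared loss [11, 12, 13], or obtains design-free bounds by transduction [14]. From that literature we take the ideas of truncating predictions and of using rare inputs in lower bounds. Here the loss needs no curvature, and we find how quickly unlabeled data close the gap between the two kinds of predictor.

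## 2 Background

### 2.1 Problem Setup and Notations

Instances lie in the unit ball of a separable Hilbert space $\mathbb H$, which covers kernels bounded by one. We write $g(x)=\langle g,x\rangle$ for $g\in\mathbb H$. The loss $\ell(z,y)\ge0$ is $M$-Lipschitz in $z\in\mathbb R$. Expected errors, assumed finite, are $\epsilon_s,\epsilon_t$, and empirical errors are $\hat\epsilon_s,\hat\epsilon_t$. We have independent i.i.d. samples of $l_s$ labeled source points, $l_t\ge1$ labeled target points and $u_t\ge0$ unlabeled target points. Put $N=l_t+u_t$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\Sigma=E[x\otimes x]$ and $\|g\|_t^2=E\,g(x)^2$ under the target distribution, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. For a sample $X$ of $m$ points with Gram matrix $F$, let $\|g\|_X^2$ be the average of $g^2$ over $X$. The population and empirical effective dimensions are

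$$d(\gamma)=\sum_j\min\{1,\mu_j/\gamma\},\qquad \hat d_X(\gamma)=\operatorname{tr}\big(F(F+m\gamma I)^{-1}\big).$$

The function $d(\gamma)$ is nonincreasing and at most the rank of $\Sigma$, while $\gamma d(\gamma)$ is nondecreasing.

### 2.2 EA++

As analyzed in [1], EA++ minimizes $\frac12\hat\epsilon_s(h_1)+\frac12\hat\epsilon_t(h_2)+\Omega(h_1,h_2)$ and predicts with $h_2$. With $U$ the unlabeled sample,

$$\Omega=\lambda_1\|h_1\|^2+\lambda_2\|h_2\|^2+\lambda\|h_1-h_2\|^2+\lambda_u\sum_{x\in U}(h_1(x)-h_2(x))^2 .$$

Its hypothesis class is $\mathcal H_{++}=\{\Omega\le1\}$, and EA is the case $\lambda_u=0$.

Put $\theta=\lambda_1/(\lambda_1+\lambda_2)$. Split $h_2=h_c+g$ into a common part $h_c=\theta h_1+(1-\theta)h_2$ and a correction $g=\theta(h_2-h_1)$. Then

$$\Omega=\frac{\|h_c\|^2}{B^2}+\frac{\|g\|^2}{\Delta^2}+\frac{\|g\|_U^2}{\rho^2},\qquad B^2=\frac1{\lambda_1+\lambda_2},\quad \Delta^2=\frac{\theta^2}{\lambda+\theta\lambda_2},\quad \rho^2=\frac{\theta^2}{\lambda_uu_t}.\tag{2.1}$$

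By the Woodbury identity, the target complexity in [1, Theorem 4.5] is of order $B\sqrt{\operatorname{tr}\hat\Sigma_S/l_t}+\sqrt{\Gamma/l_t}$, where

$$\Gamma=\operatorname{tr}\big(\hat\Sigma_S(\Delta^{-2}I+\rho^{-2}\hat\Sigma_U)^{-1}\big).$$

Here $\hat\Sigma_S$ and $\hat\Sigma_U$ are the empirical versions of $\Sigma$ on the labeled and unlabeled target samples. Unlabeled data affect only $\Gamma$.

## 3 ClipEA: EA++ with a Clipped Correction

### 3.1 Motivation

Put mass $1/u_t$ on each of $r<u_t$ orthonormal vectors, and the rest at the origin. Each vector is missing from $U$ with probability at least $1/4$. Hence $E\Gamma\ge\Delta^2r/(4u_t)$, however small $\rho$ is. The agreement penalty does not constrain the correction on a missing vector. If that vector is labeled, it receives weight at least $1/l_t$ although its probability is $1/u_t$. We therefore limit how much any one labeled point can reward a correction.

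### 3.2 The Clipped Objective

Let $h_s$ be any hypothesis independent of the target data, for example one trained on the source sample. Let $S$ be a labeled target sample of size $n$, and $U$ an independent unlabeled one of size $m\ge\max\{n,2\}$. Let $U_1$ consist of the first $\lceil m/2\rceil$ points of $U$. For $\Delta,\rho>0$ and $L\ge1$, define

$$\mathcal G(U)=\{g\in\mathbb H:\|g\|\le\Delta,\ \|g\|_U\le\rho\},\qquad \kappa=\hat d_{U_1}(\rho^2/\Delta^2)+L,$$

$$\tau=\rho\sqrt{\frac n\kappa},\qquad \alpha=\rho\sqrt{\frac\kappa n},\qquad \beta=\Delta\,\frac{\sqrt{\hat d_{U_1}(1/m)}+L}{m}.\tag{3.1}$$

All of these are computable from the kernel matrix. Note that $\alpha=\rho^2/\tau=\tau\kappa/n$. Write $[z]_\tau$ for the projection of $z$ onto $[-\tau,\tau]$. We minimize, over $g\in\mathcal G(U)$,

$$Q(g)=\frac1n\sum_{(x,y)\in S}\Big(\max\big\{\ell(h_s(x)+g(x),y),\ \ell(h_s(x)+[g(x)]_\tau,y)\big\}-\ell(h_s(x),y)\Big).$$

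Taking the worse of a clipped and an unclipped term is a device also used in policy optimization [15].

### 3.3 Implementation

To reach confidence $1-\delta$, where $\delta\le1/8$, we use blocks as in the median-of-means method [16]. Put $k=\lceil\ln(1/\delta)\rceil$ and $L=4k$. If $l_t<4k$, ClipEA returns $h_s$. Otherwise it proceeds as follows.

1. Keep the labels of $\lfloor l_t/2\rfloor$ target points, and treat all other target points as unlabeled. Divide each of the two groups into $2k$ equal blocks that are as large as possible.
2. For every $J\subset\{1,\dots,2k\}$ of size $k$, let $S_J$ and $U_J$ be the unions of the blocks indexed by $J$. Their sizes satisfy $n\ge l_t/8$ and $m\ge\max\{n,N/8\}$. Form the quantities of Section 3.2 with radii $(\Delta,10\rho)$, and let $g_J$ minimize $Q_J$.
3. In the *linear version*, give $h_s+g_J$ the score $Q_J(g_J)+C_0M(\alpha_J+\beta_J)$. In the *clipped version*, give $h_s+[g_J]_{\tau_J}$ the score $Q_J(g_J)+C_0M\alpha_J$. Here $C_0$ is the constant of Theorem 4.1.
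4. Give $h_s$ the score $0$, and return a hypothesis of least score.

Minimizers exist because $g$ may be projected onto the span of the data. If $\phi$ is convex, then

$$\max\{\phi(z),\phi([z]_\tau)\}=\max\{\phi(z),\min_{|v|\le\tau}\phi(v)\},$$

since $\phi(z)<\phi([z]_\tau)$ forces $[z]_\tau$ to minimize $\phi$ on $[-\tau,\tau]$. So for a convex loss, ClipEA solves at most $4^k\le4\delta^{-3/2}$ convex programs. For the hinge loss, each is an SVM in $g$ whose required margins are $\min\{\tau,1-yh_s(x)\}$.

## 4 Generalization Bounds

We first relate empirical and expected errors for a given source hypothesis (Theorem 4.1), and then for the jointly trained class $\mathcal H_{++}$ (Theorem 4.2). Next we bound the excess error of ClipEA (Theorem 4.3). Finally we prove matching lower bounds (Theorem 4.4).

### 4.1 Relate Empirical and Expected Target Error

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, in the setting of Section 3.2, with probability at least $1-7e^{-L}$ every $g\in\mathcal G(U)$ satisfies*

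$$\epsilon_t(h_s+[g]_\tau)-\epsilon_t(h_s)\le\hat\epsilon_t(h_s+[g]_\tau)-\hat\epsilon_t(h_s)+C_0M\alpha,$$

$$\epsilon_t(h_s+g)-\epsilon_t(h_s)\le\hat\epsilon_t(h_s+[g]_\tau)-\hat\epsilon_t(h_s)+C_0M(\alpha+\beta).$$

*Proof.* See Appendix A. $\square$

The loss need not be convex or bounded. For a bounded loss, as assumed in [1], we obtain a bound over the whole EA++ class.

**Theorem 4.2.** *Let $\ell$ take values in $[0,1]$, let $n=l_t$ and $m=u_t\ge\max\{n,2\}$, and use the parameters (2.1). With probability at least $1-8e^{-L}$, every $(h_1,h_2)\in\mathcal H_{++}$ satisfies*

$$\epsilon_t(h_2)\le\min\Big\{\hat\epsilon_t(h_c+[g]_\tau)+CM\beta,\ \ \hat\epsilon_t(h_2)+\frac{C\kappa}{n}\Big\}+4MB\sqrt{\frac{\operatorname{tr}\Sigma}n}+CM\alpha+C\sqrt{\frac Ln}.$$

*Proof.* See Appendix A. $\square$

The first alternative replaces $\sqrt{\Gamma/l_t}$ by $\alpha+\beta$. As $u_t\to\infty$ with the radii fixed, $E\Gamma$ tends to a value between $\frac12\rho^2d(\rho^2/\Delta^2)$ and $\rho^2d(\rho^2/\Delta^2)$. By Lemma A.1, $\kappa\le2d(\rho^2/\Delta^2)+2L$ with high probability. Apart from the confidence term, $\alpha$ is therefore of no larger order than the complexity that [1] reaches with infinitely many unlabeled points. In the example of Section 3.1, with $L$ constant, $\beta=O(\Delta\sqrt r/u_t)$.

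### 4.2 Relate Target Error to Source and Target Empirical Errors

The term $B/\sqrt{l_t}$ comes from fitting the common part on target labels. Suppose instead that $h_s$ is trained on the source sample, with $\|h_s\|\le B$ and $\ell\in[0,1]$. Apply (T1) of Appendix A to the source sample and add the result to Theorem 4.1. With probability at least $1-8e^{-L}$, for all $g\in\mathcal G(U)$,

$$\epsilon_t(h_s+g)\le\hat\epsilon_s(h_s)+\big[\hat\epsilon_t(h_s+[g]_\tau)-\hat\epsilon_t(h_s)\big]+\big[\epsilon_t(h_s)-\epsilon_s(h_s)\big]+\frac{4MB+C\sqrt L}{\sqrt{l_s}}+C_0M(\alpha+\beta).$$

This is the counterpart of [1, Theorem 4.3]. The domains are compared at the single hypothesis $h_s$, and the radius $B$ is charged only to the source sample.

### 4.3 Bound the Excess Target Error

Define

$$\mathcal E_{\rm lab}=\rho\sqrt{\frac{d(\rho^2/\Delta^2)+\ln(1/\delta)}{l_t}},\qquad \mathcal E_{\rm unl}=\Delta\,\frac{\sqrt{d(1/N)}+\ln(1/\delta)}{N}.$$

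**Theorem 4.3.** *Let $l_t\ge1$, $u_t\ge0$ and $\delta\le1/8$. Fix $h^*=h_s+g^*$ with $\|g^*\|\le\Delta$ and $\|g^*\|_t\le\rho$. With probability at least $1-\delta$, the output $\hat h$ of ClipEA satisfies $\epsilon_t(\hat h)\le\epsilon_t(h_s)$ and*

$$\epsilon_t(\hat h)-\epsilon_t(h^*)\le CM\cdot\begin{cases}\min\{\rho,\ \mathcal E_{\rm lab}+\mathcal E_{\rm unl}\}&\text{for the linear version,}\\ \min\{\rho,\ \mathcal E_{\rm lab}\}&\text{for the clipped version.}\end{cases}$$

*Proof.* The Lipschitz condition gives $\epsilon_t(h_s)\le\epsilon_t(h^*)+M\rho$. If $l_t<4k$, then $\rho\le C\mathcal E_{\rm lab}$ and we are done.

Otherwise, for each $J$ apply Theorem 4.1, and apply Lemma A.1(i) at the two scales in (3.1). Outside an event of probability $9\cdot4^ke^{-4k}$, two things hold. The score of every candidate $h$ is at least $\epsilon_t(h)-\epsilon_t(h_s)$. Also, by monotonicity of $d$, we have $\alpha_J\le C\mathcal E_{\rm lab}$ and $\beta_J\le C\mathcal E_{\rm unl}$ for all $J$.

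Call a block index *good* if the following hold:

- The average of $(g^*)^2$ is at most $100\rho^2$ on both its labeled and its unlabeled block.
- On its labeled block, the average of $\ell(h^*(x),y)-\ell(h_s(x),y)$ exceeds its mean by at most $10M\rho\sqrt{k/n}$.

The loss difference has variance at most $M^2\rho^2$, and a labeled block has $n/k$ points. By the Markov and Chebyshev inequalities, each index is bad with probability at most $3/100$, independently of the others. So some $J$ contains only good indices, except with probability $4^k(3/100)^k\le8^{-k}$.

For this $J$ we have $g^*\in\mathcal G(U_J)$. Since $|z-[z]_\tau|\le z^2/(4\tau)$,

$$Q_J(g_J)\le Q_J(g^*)\le\epsilon_t(h^*)-\epsilon_t(h_s)+10M\rho\sqrt{\frac kn}+\frac{100M\rho^2}{4\tau_J}\le\epsilon_t(h^*)-\epsilon_t(h_s)+2M\alpha_J .$$

The selected score is at most the score of this candidate, and at most $0$. This proves all the claims. Since $k\ge3$, the failure probability is at most $9\cdot4^ke^{-4k}+8^{-k}\le e^{-k}\le\delta$. $\square$

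The algorithm does not need the spectrum, and the bound contains no divergence between the domains. The radii can also be chosen from data: run $P$ candidate pairs $(\Delta,\rho)$ with confidence parameter $\delta/P$ and keep the least score. The same proof gives the bound for the best pair, with $\ln(P/\delta)$ in place of $\ln(1/\delta)$.

### 4.4 Bound the Error of Every Learner from Below

Let $\nu$ be a nonnegative sequence with sum one and at most $\dim\mathbb H$ nonzero terms. Put $d_\nu(\gamma)=\sum_j\min\{1,\nu_j/\gamma\}$. Take $\ell(z,y)=M|z-y|$ with real labels, and $h_s=0$. Let $\mathcal P(\nu,\Delta,\rho)$ contain the target distributions such that

- $d(\gamma)\le d_\nu(\gamma)$ for all $\gamma>0$, and
- $\epsilon_t$ has a minimizer $g^*$ over $\mathbb H$ with $\|g^*\|\le\Delta$ and $\|g^*\|_t\le\rho$.

Since $\|g\|_t\le\|g\|$, it suffices to consider $\rho\le\Delta$.

**Theorem 4.4.** *Let $0<\rho\le\Delta$, $l_t\ge1$, $u_t\ge0$ and $\delta\le1/8$, and evaluate $\mathcal E_{\rm lab},\mathcal E_{\rm unl}$ with $d_\nu$. For every possibly randomized learner there is a distribution in $\mathcal P(\nu,\Delta,\rho)$ on which, with probability greater than $\delta$,*

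$$\epsilon_t(\hat h)-\epsilon_t(g^*)\ge cM\min\{\rho,\ \mathcal E_{\rm lab}\}.$$

*If the learner always outputs an element of $\mathbb H$, of any norm, the same holds with $\mathcal E_{\rm lab}+\mathcal E_{\rm unl}$ in place of $\mathcal E_{\rm lab}$.*

*Proof.* See Appendix B. $\square$

The source distribution can be any fixed one with zero labels, so the lower bound holds even for $l_s=\infty$.

Theorems 4.3 and 4.4 determine both minimax rates. Consider constant $\delta$. In the rank-$r$ setting of the introduction, a linear hypothesis attains the infinite-unlabeled rate if and only if $N\gtrsim(\Delta/\rho)\sqrt{l_t}$. By Section 3.1, the complexity of [1] can require $u_t\gtrsim\Delta^2/\rho^2$ to reach that rate in root mean square. For $\nu_j\asymp j^{-1/p}$ with $0<p<1$, the linear minimax rate is

$$M\min\big\{\rho,\ \Delta^p\rho^{1-p}\,l_t^{-1/2}+\Delta N^{-(1-p/2)}\big\}.$$

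## 5 Comparison with EA++

A smaller upper bound does not show that one algorithm beats another. The next theorem separates the algorithms themselves.

**Theorem 5.1.** *Let $r$ be sufficiently large, $l_t=r^2$, $u_t=r^3$, $l_s\ge r^2$, $\Delta=1$ and $\rho=1/(17r^2)$. For the loss $|z-y|$ there are source and target distributions on $\mathbb R^{r+1}$ with the following properties. The best linear source hypothesis is $0$. The best linear target hypothesis $g^*$ has $\|g^*\|\le\Delta$ and $\|g^*\|_t\le\rho$. With probability at least $1/5$, simultaneously for all $\lambda_1,\lambda_2>0$ and $\lambda,\lambda_u\ge0$, the EA++ solution of Section 2.2 satisfies*

$$\epsilon_t(h_2)-\epsilon_t(g^*)\ge\rho/4 .$$

*Proof.* See Appendix C. $\square$

On this problem, source empirical risk minimization returns $h_s=0$ with probability tending to one. Since $d(\cdot)\le r+1$, the linear version of ClipEA has excess error $O(\rho\,l_t^{-1/4})$ at any fixed confidence. Thus EA and EA++ lose a factor of order $l_t^{1/4}$, even if an oracle tunes them after seeing the data.

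## 6 Conclusions

Under the agreement assumption of EA++, the minimax excess error is of order $M\min\{\rho,\mathcal E_{\rm lab}+\mathcal E_{\rm unl}\}$ for linear outputs and $M\min\{\rho,\mathcal E_{\rm lab}\}$ for unrestricted outputs. In the worst case, unlabeled data reduce only the cost of returning a linear hypothesis.

Optimality here is over Lipschitz losses and over marginals with a given bound on the effective dimension. Particular losses or marginals may allow faster rates. The minimax result takes the source hypothesis as given, and does not settle the best use of a finite source sample.

## Appendix A: Proofs of Theorems 4.1 and 4.2

Let $R_n(\mathcal F)=E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(Z_i)$, with expectation over i.i.d. points $Z_i$ and random signs $\sigma_i$. Write $\hat E$ for a sample average. We use the following standard facts. Each probabilistic inequality fails with probability at most $e^{-L}$.

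**(T1)** [5, Theorem 2.1]. If all $f\in\mathcal F$ take values in an interval of length $b$ and have variance at most $v$, then
$$\sup_{f}(Ef-\hat Ef)\le4R_n(\mathcal F)+\sqrt{2vL/n}+4bL/(3n).$$

**(T2)** If all $f\in\mathcal F$ take values in $[0,b]$, then $Ef\le2\hat Ef+C(R_n(\mathcal F)+bL/n)$ for all $f$. This is [5, Theorem 3.3] with $T(f)=Ef^2$, $B=b$, $K=2$ and the constant sub-root function $bR_n(\mathcal F)$.

**(T3)** [17, Lemma 26.9]. Composing with $M$-Lipschitz maps, which may depend on the sample point, multiplies $R_n$ by at most $M$.

**(T4)** A sum $Z$ of independent $[0,1]$ variables satisfies each of $Z\le2EZ+L$ and $EZ\le2Z+2L$. These follow from $Ee^{Z}\le e^{2EZ}$ and $Ee^{-Z}\le e^{-EZ/2}$.

The first lemma bounds the leverage of a fresh point. A bound of this kind in expectation appears in [18]. To get high probability without logarithmic loss, we combine greedy removal from matrix subset selection [19] with the block argument for stable compression schemes [20].

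**Lemma A.1.** *Let $X=(x_1,\dots,x_m)$ be i.i.d. target inputs, $\gamma>0$, $L\ge1$ and $A=m\gamma I+\sum_ix_i\otimes x_i$.*

*(i) With probability at least $1-e^{-L}$, $\hat d_X(\gamma)\le2d(\gamma)+L$.*

*(ii) With probability at least $1-2e^{-L}$, $E_x\min\{1,\langle x,A^{-1}x\rangle\}\le C(\hat d_X(\gamma)+L)/m$.*

*Proof.* Write $a=m\gamma$ and $\hat d=\hat d_X(\gamma)$.

(i) Let $r$ be the number of eigenvalues $\mu_j>\gamma$. Write $F=F'+F''$, where $F'$ is the Gram matrix of the projections onto the corresponding eigenvectors. The matrix $a(F''+aI)^{-1}-a(F+aI)^{-1}$ lies between $0$ and $I$ and has rank at most $r$. Also $((F''+aI)^{-1})_{ii}\ge1/(F''_{ii}+a)$. Therefore

$$\hat d\le r+\sum_i\frac{F''_{ii}}{F''_{ii}+a}.$$

The summands are independent, lie in $[0,1]$, and have total mean at most $\sum_{j>r}\mu_j/\gamma$. Apply (T4).

(ii) For each integer $k\in[L,m/2]$, fix $2k$ disjoint blocks of $q=\lfloor m/(2k)\rfloor$ indices, so that $kq\ge m/4$. Let $T_b$ be the sum of $x_i\otimes x_i$ over block $b$, and let $T=\sum_bT_b$. For a set $J$ of blocks put

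$$A_J=aI+\sum_{b\in J}T_b,\qquad\Phi(J)=\operatorname{tr}(A_J^{-1}T).$$

If $|J|=k$, the $kq$ points in the other blocks are independent of $A_J$. By (T4), except with probability $e^{-3k}$,

$$kq\,E_x\min\{1,\langle x,A_J^{-1}x\rangle\}\le2\Phi(J)+6k.\tag{A.1}$$

Since $\sum_{k\ge L}4^ke^{-3k}\le2e^{-L}$, we may assume (A.1) for all such $k$ and $J$.

Now take $k=\lceil2\hat d+L\rceil$. If $k>m/2$, the claim is trivial. Otherwise start from the set of all $2k$ blocks, for which $\Phi\le\hat d$, and remove blocks one at a time. Given $J$ with $|J|>k$, define for $b\in J$

$$p_b=\operatorname{tr}(A_J^{-1}T_b),\qquad w_b=\operatorname{tr}(A_J^{-1}T_bA_J^{-1}T)\ge0 .$$

Then $\sum_bp_b\le\hat d\le k/2$ and $\sum_bw_b\le\Phi(J)$. In particular $\sum_b(1-p_b)_+\ge k/2$. So some $b$ has $p_b<1$ and $w_b/(1-p_b)\le2\Phi(J)/k$.

The operator $W=A_J^{-1/2}T_bA_J^{-1/2}$ has norm at most $p_b$, so $(I-W)^{-1}\preceq I+W/(1-p_b)$. Hence

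$$\Phi(J\setminus\{b\})\le\Phi(J)+\frac{w_b}{1-p_b}\le\Big(1+\frac2k\Big)\Phi(J).$$

After $k$ removals, $|J|=k$ and $\Phi(J)\le e^2\hat d$. The claim follows from (A.1) and $A\succeq A_J$. $\square$

The second lemma treats the clipped part of a correction and the remainder separately.

**Lemma A.2.** *In the setting of Section 3.2, with probability at least $1-6e^{-L}$ over $U$:*

*(a) $R_n(\{[g]_\tau:g\in\mathcal G(U)\})\le C\alpha$, where $R_n$ refers to a fresh sample.*

*(b) $E[g(x)]_\tau^2\le C\rho^2$ for all $g\in\mathcal G(U)$.*

*(c) $E(|g(x)|-\tau)_+\le C(\alpha+\beta)$ for all $g\in\mathcal G(U)$.*

*Proof.* Let $U_2$ be the rest of $U$, of size $m_2\ge m/3$. The class

$$\mathcal G_1=\Big\{g:\|g\|\le\Delta,\ \sum_{x\in U_1}g(x)^2\le m\rho^2\Big\}$$

contains $\mathcal G(U)$. This class and the quantities (3.1) depend only on $U_1$. Every $g\in\mathcal G(U)$ also satisfies $\|g\|_{U_2}^2\le3\rho^2$.

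Put $\gamma_0=\rho^2/\Delta^2$ and $\gamma_1=\max\{\gamma_0,1/m\}$. Let $A_\gamma=|U_1|\gamma I+\sum_{x\in U_1}x\otimes x$ and $s_\gamma(x)=\langle x,A_\gamma^{-1}x\rangle$. Condition on a $U_1$ for which Lemma A.1(ii) holds at $\gamma_0$ and $\gamma_1$. This excludes probability at most $4e^{-L}$.

For $\gamma\ge\gamma_0$ and $g\in\mathcal G_1$ we have $\langle g,A_\gamma g\rangle\le2m\gamma\Delta^2$. By the Cauchy–Schwarz and Jensen inequalities, for every measurable set $V$ and sample size $j$,

$$R_j(\{g\mathbf 1_V:g\in\mathcal G_1\})\le\sqrt{2m\gamma\Delta^2\,E[s_\gamma\mathbf 1_V]/j}.\tag{A.2}$$

(a) Take $V=\{s_{\gamma_0}\le1\}$. Then $E[s_{\gamma_0}\mathbf 1_V]+P(V^c)=E\min\{1,s_{\gamma_0}\}\le C\kappa/m$. Use (T3) and (A.2) on $V$, and $|[g]_\tau|\le\tau$ off $V$. For every $j\ge n/3$,

$$R_j(\{[g]_\tau:g\in\mathcal G_1\})\le C\rho\sqrt{\kappa/j}+C\tau\kappa/m\le C\alpha.\tag{A.3}$$

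(b) The class $\{[g]_\tau^2:g\in\mathcal G_1\}$ takes values in $[0,\tau^2]$. By (T3) and (A.3), its complexity $R_{m_2}$ is at most $C\tau\alpha=C\rho^2$. Apply (T2) on $U_2$. For all $g\in\mathcal G(U)$,

$$E[g]_\tau^2\le6\rho^2+C(\rho^2+\tau^2L/m_2)\le C\rho^2 .$$

(c) Since $\gamma_1\ge1/m$, we have $s_{\gamma_1}\le2$ everywhere, so $Es_{\gamma_1}\le2E\min\{1,s_{\gamma_1}\}$. Taking $V$ to be the whole space in (A.2) gives

$$R_{m_2}(\mathcal G_1)\le C\Delta\sqrt{\gamma_1(\hat d_{U_1}(\gamma_1)+L)/m}.$$

This is at most $C\alpha$ if $\gamma_1=\gamma_0$, and at most $C\beta$ if $\gamma_1=1/m$. The functions $(|g|-\tau)_+$ take values in $[0,\Delta]$ and are bounded by $g^2/(4\tau)$. By (T3) and (T2) on $U_2$, for all $g\in\mathcal G(U)$,

$$E(|g|-\tau)_+\le\frac{3\rho^2}{2\tau}+C\Big(\alpha+\beta+\frac{\Delta L}{m_2}\Big)\le C(\alpha+\beta).$$

The two uses of (T2) exclude a further probability $2e^{-L}$. $\square$

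*Proof of Theorem 4.1.* Condition on $h_s$ and on a $U$ satisfying Lemma A.2. Consider the functions

$$\ell(h_s(x)+[g(x)]_\tau,y)-\ell(h_s(x),y),\qquad g\in\mathcal G(U).$$

They are bounded in absolute value by $M\tau$. Their variance is at most $CM^2\rho^2$ by (b), and their complexity is at most $CM\alpha$ by (a) and (T3). So (T1) bounds their uniform deviation on $S$ by

$$CM\big(\alpha+\rho\sqrt{L/n}+\tau L/n\big)\le CM\alpha .$$

This is the first inequality. The second follows from (c), because

$$\epsilon_t(h_s+g)\le\epsilon_t(h_s+[g]_\tau)+M\,E(|g|-\tau)_+.\qquad\square$$

*Proof of Theorem 4.2.* We may assume $L\le n$, since otherwise the bound is trivial. Condition on a $U$ satisfying Lemma A.2. By (2.1), $\|h_c\|\le B$ and $g\in\mathcal G(U)$. By (a), the functions $h_c+[g]_\tau$ have complexity at most $B\sqrt{\operatorname{tr}\Sigma/n}+C\alpha$. Hence (T3) and (T1) give, uniformly,

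$$\epsilon_t(h_c+[g]_\tau)\le\hat\epsilon_t(h_c+[g]_\tau)+4MB\sqrt{\operatorname{tr}\Sigma/n}+CM\alpha+C\sqrt{L/n}.\tag{A.4}$$

Together with (c), this proves the first alternative.

For the second, apply (T1) to $\{-[g]_\tau^2\}$. This class has complexity at most $C\rho^2$, variance at most $C\tau^2\rho^2$ and range of length $\tau^2$. With (b) and $\tau\sqrt{L/n}\le\rho$, we get $\hat E[g]_\tau^2\le C\rho^2$ on $S$ for all $g\in\mathcal G(U)$. So the event $|g(x)|>\tau$ has both probability and empirical frequency at most $C\rho^2/\tau^2=C\kappa/n$. Since $\ell\in[0,1]$, removing the clipping from both sides of (A.4) costs at most $C\kappa/n$. $\square$

## Appendix B: Proof of Theorem 4.4

Take $M=1$, and let $e_j$ denote orthonormal vectors. Call a marginal *admissible* if $d\le d_\nu$ everywhere. A sufficient condition is that, for some $\gamma$,

$$\|\Sigma\|\le\gamma\quad\text{and}\quad\operatorname{rank}\Sigma\le d_\nu(\gamma).\tag{B.1}$$

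Indeed, at scales below $\gamma$ use that $d_\nu$ is nonincreasing, and at scales $\gamma'>\gamma$ use that $\gamma'd_\nu(\gamma')$ is nondecreasing. We have $1\le d_\nu(\gamma)\le1/\gamma$ for $\gamma\le1$. In particular, every rank-one marginal is admissible.

We also use that a variable $Z\in[0,1]$ with $EZ\ge1/4$ satisfies $P(Z\ge1/8)\ge1/7>\delta$. It suffices to prove the four lower bounds below and take the largest applicable one.

**1. The term $\min\{\rho,\rho\sqrt{d_\nu(\rho^2/\Delta^2)/l_t}\}$.** Let $\gamma_0=\rho^2/\Delta^2$ and $r=\min\{\lfloor d_\nu(\gamma_0)\rfloor,l_t\}$. For $\sigma\in\{\pm1\}^r$ and $0<\eta\le1/2$, draw $j$ uniformly from $\{1,\dots,r\}$ and set $x=\sqrt{r\gamma_0}\,e_j$. Set $y=\sigma_j\rho$ with probability $(1+\eta)/2$, and $y=-\sigma_j\rho$ otherwise.

The marginal satisfies (B.1). The hypothesis $g^*=\Delta r^{-1/2}\sum_j\sigma_je_j$ is Bayes optimal, with $\|g^*\|=\Delta$ and $\|g^*\|_t=\rho$. A prediction $z$ at the $j$th point with $\sigma_jz\le0$ has conditional excess error at least $\eta\rho$.

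If two sign vectors differ in one coordinate, the corresponding laws of the data have Kullback–Leibler divergence at most $4\eta^2l_t/r$. Take $\eta=\frac14\sqrt{r/l_t}$ and draw $\sigma$ uniformly. By Pinsker's inequality these laws are within total variation $1/2$, so the expected fraction of wrong signs is at least $1/4$. For some $\sigma$, the excess error is therefore at least $\eta\rho/8$ with probability at least $1/7$.

**2. The term $\min\{\rho,\rho\sqrt{\ln(1/\delta)/l_t}\}$.** Use the same construction with $r=1$ and $\eta=\min\{\frac12,\frac14\sqrt{\ln(1/\delta)/l_t}\}$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [21, Lemma 2.6]. So for one sign, the excess error is at least $\eta\rho$ with probability at least $\delta^{1/4}/4>\delta$.

In the remaining two parts the learner outputs $w\in\mathbb H$, and $w_j=\langle w,e_j\rangle$.

**3. The term $\min\{\rho,\Delta\ln(1/\delta)/N\}$.** Let $p=\min\{1/2,\ln(1/\delta)/(4N)\}$ and $a=\min\{\rho/\Delta,p/2\}$. Let $P_0$ be the point mass at $(x,y)=(ae_1,a\Delta)$. Let $P_1$ put mass $p$ on $(e_1,0)$ and the rest on $(ae_1,a\Delta)$.

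Under $P_0$, the hypothesis $\Delta e_1$ is optimal, and $w$ has excess error $a|w_1-\Delta|$. Under $P_1$,

$$\epsilon_t(w)-\epsilon_t(0)\ge(p-a)|w_1|\ge a|w_1|,$$

so $0$ is optimal. Both distributions belong to $\mathcal P(\nu,\Delta,\rho)$.

The only sample possible under $P_0$ has probability $(1-p)^N\ge e^{-2pN}\ge\sqrt\delta$ under $P_1$. On this sample, one of the events $|w_1|\le\Delta/2$ and $|w_1|>\Delta/2$ has probability at least $1/2$. So under one of the two distributions, the excess error is at least $a\Delta/2$ with probability at least $\sqrt\delta/2>\delta$.

**4. The term $\min\{\rho,\Delta\sqrt{d_\nu(1/N)}/N\}$.** By part 3 we may assume $d_\nu(1/N)\ge2$. Let $r=\lfloor d_\nu(1/N)\rfloor-1$, so that $d_\nu(1/N)/3\le r<N$. Let $a=\min\{\rho/\Delta,\sqrt r/(2N)\}$. For $\sigma\in\{\pm1\}^r$, give mass $1/(2N)$ and label $0$ to each of the points

$$x_j=\tfrac12\big(e_j+\sigma_je_0/\sqrt r\big),\qquad j=1,\dots,r.$$

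Put the remaining mass, which is at least $1/2$, on $(ae_0,a\Delta/2)$.

The Gram matrix of the $x_j$ has norm $1/2$, so $\|\Sigma\|\le a^2+1/(4N)\le1/N$. The rank is $r+1$, so (B.1) holds. The hypothesis $g^*=\frac\Delta2\big(e_0-r^{-1/2}\sum_j\sigma_je_j\big)$ has zero error, $\|g^*\|\le\Delta$ and $\|g^*\|_t\le\rho$.

Draw $\sigma$ uniformly, and let $Z$ be the fraction of $j$ with $\sigma_jw_0w_j\ge0$. The point $x_j$ is absent from all $N$ inputs with probability at least $1/2$. On that event, $\sigma_j$ is uniform and independent of $w$. Hence $EZ\ge1/4$. When $Z\ge1/8$,

$$\epsilon_t(w)\ge\frac a2\Big|w_0-\frac\Delta2\Big|+\frac1{4N}\sum_j\Big|w_j+\frac{\sigma_jw_0}{\sqrt r}\Big|\ge\frac a2\Big|w_0-\frac\Delta2\Big|+\frac{\sqrt r\,|w_0|}{32N}\ge\frac{a\Delta}{32}.$$

For some $\sigma$, this happens with probability at least $1/7$. $\square$

## Appendix C: Proof of Theorem 5.1

**The distributions.** Put $a=\rho=1/(17r^2)$. Source inputs are uniform on $e_0,\dots,e_r$, with label $0$. The target distribution has three parts:

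- mass $1/2$ on $(ae_0,a)$;
- mass $r^{-3}$ on each *rare* point $(e_j,1)$, for $1\le j\le r$;
- the remaining mass on $(az,0)$, where $z=\sum_{j\ge1}z_je_j$ has independent uniform signs $z_j$.

Write $w=w_0e_0+v$ with $v\perp e_0$. Khintchine's inequality gives $E|\langle v,z\rangle|\ge\|v\|/\sqrt3$. So for large $r$,

$$\epsilon_t(w)-\epsilon_t(e_0)\ge\frac a2|w_0-1|+\Big(\big(\tfrac12-r^{-2}\big)\frac a{\sqrt3}-r^{-5/2}\Big)\|v\|\ge\frac a2|w_0-1|+\frac a4\|v\|.\tag{C.1}$$

Thus $g^*=e_0$, and it satisfies both radius constraints.

**The event.** Consider the following conditions.

1. Some rare point $e_j$ occurs in the labeled target sample but not in $U$.
2. At most $\sqrt r$ labeled target points are rare.
3. At least a quarter of the points of $U$ equal $ae_0$.
4. The matrix $W=u_t^{-1}\sum z\otimes z$, summed over the points $az$ of $U$, has norm at most $2$.
5. Each basis vector has frequency at least $1/(2r+2)$ in the source sample.

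Condition 1 has probability at least $(1-e^{-1})(1-r^{-3})^{r^3}$, which tends to a limit above $0.23$. Condition 2 fails with probability at most $r^{-1/2}$, by Markov's inequality. Conditions 3 and 5 hold with probability tending to one, by Chernoff bounds. For condition 4, the diagonal entries of $W$ are at most $1$, and its off-diagonal part has expected squared Frobenius norm at most $r^2/u_t=1/r$.

For large $r$, all five conditions therefore hold with probability at least $1/5$. Fix such a sample and any hyperparameters.

**The source component is zero.** Double the objective and absorb the factor into the hyperparameters. Let $T=\lambda I+\lambda_u\sum_{x\in U}x\otimes x$, and let $w$ minimize

$$\hat\epsilon_t(w)+\lambda_2\|w\|^2+\langle w,Tw\rangle .$$

By condition 2, every subgradient of $\hat\epsilon_t$ has norm at most $r^{-3/2}+a\sqrt r\le2r^{-3/2}$. Hence

$$\|2Tw\|\le\|2(\lambda_2I+T)w\|\le2r^{-3/2}\le1/(2r+2).$$

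By condition 5, $2Tw$ is a subgradient of $\hat\epsilon_s$ at $0$. So $(h_1,h_2)=(0,w)$ satisfies the optimality conditions of EA++. It is the unique solution by strong convexity.

**The target component has large error.** If $w_0<1/2$, then (C.1) finishes the proof. Suppose $w_0\ge1/2$, and put $\Lambda=\lambda_2+\lambda+\lambda_uu_ta^2$. The objective separates in $w_0$ and $v$. By condition 3, the coefficient of $w_0^2$ is at least $\Lambda/4$, and the empirical loss is $a$-Lipschitz in $w_0$. Optimality gives $\Lambda w_0\le2a$, so $\Lambda\le4a$.

Take $j$ from condition 1, and suppose $\|v\|<1$. Then $v_j<1$, so the $j$th coordinate of every subgradient of $\hat\epsilon_t$ at $w$ is at most $-r^{-2}+a=-16a$. Since $e_j$ does not occur in $U$, the derivative of the penalty in $v_j$ is

$$2(\lambda_2+\lambda)v_j+2\lambda_uu_ta^2(Wv)_j\le4\Lambda\|v\|<16a .$$

This contradicts optimality. Hence $\|v\|\ge1$, and (C.1) gives excess error at least $a/4$. $\square$
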